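# A short proof for exact maximal margin clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Mukherjee, Singh, Schuurmans and Xu stated that a maximal margin clustering of $n$ points in general position in $\mathbb R^d$ can be recovered from $d$ or $d+1$ of the points, and deduced an exact $O(n^{d+2})$ algorithm. We give a two-paragraph proof of their theorem and of the fact on which the algorithm rests. It uses no duality, no theorem of Helly or Carathéodory, and no general position. The theorem offers two alternatives, and we show that the first always holds. We also show that a counting step in the original proof fails, and examine the other ways of reading the two alternatives.

**Keywords** Maximum margin · Clustering · Exact algorithm · Orthogonal projection

## 1 Introduction

A support vector machine separates two labeled classes by the widest possible slab [1]. Xu et al. [2] turned this into a clustering method by optimizing over the labels as well. Although the resulting problem is discrete, Peng et al. [3] observed that in fixed dimension it can be solved by examining small subsets of the data. Our purpose is to prove their result as simply as possible.

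### 1.1 Related work

For a set $\mathcal V\subset\mathbb R^d$ of $n\ge2$ points, the hard maximal margin clustering problem is

$$
\min_{y,\,w,\,b}\ w^Tw\qquad\text{s.t.}\quad y(v)\,(w^Tv+b)\ge1,\quad v\in\mathcal V, \tag{1}
$$

where $y:\mathcal V\to\{-1,1\}$ takes both values. The last requirement, implicit in [3], excludes $w=0$. The minimum is attained, because some hyperplane strictly splits $\mathcal V$, there are finitely many $y$, and a bound on $w$ bounds $b$.

Theorem 1 of [3] assumes general position: any $d$ data points determine a unique hyperplane. It asserts that for a global solution $(w^*,b^*)$ of (1), some $\mathcal V^*\subseteq\mathcal V$ with $d$ or $d+1$ points has at least one of the following properties.

- **(A)** The hyperplane defined by $\mathcal V^*$ separates the data in the same way as the optimal hyperplane.
- **(B)** The optimal hyperplane also solves (1) for the data set $\mathcal V^*$.

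As in the proof in [3], $d+1$ points define the hyperplane $w^Tx+b=0$ through the equations $w^Tv+b=y(v)$. That proof counts the points on the two walls of the optimal slab, claims that there are at least $d$, and splits into two cases. The claim is false for $d=3$ (Example 1). Indeed, Adams et al. [4] show that every number of support vectors from $2$ to $d+1$ occurs.

The usual way to prove that at most $d+1$ points determine the optimum is to apply the Karush–Kuhn–Tucker (KKT) conditions and then Carathéodory's theorem, or else to apply Helly's theorem (see [5] for these two theorems). This treats the labels as fixed, so it does not give (B) as written, where they are optimized again. The closest statement we know to part (ii) of our theorem is due to Carmichael and Marron [6, Corollary 8]. For data in general position with $d\ge n-1$, they use the KKT conditions to show that the optimal direction is the maximal data piling direction of the support vectors.

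Another approach is to list all separable labelings and solve a quadratic program for each. Karnin et al. [7] obtain time $n^{d+O(1)}$ in this way, using Sauer's lemma and a graph search. Enumerations based on hyperplanes through $d$ data points appear in [8,9]. More elaborate geometric algorithms find the widest empty slab in time $O(n^2)$ in the plane [10] and $O(n^3)$ in space [11]. We do not improve these running times.

Our proof never counts support vectors or asks which of them carry positive multipliers, since *any* affine basis of them will do. Its one device is to perturb a separator by a function that vanishes at the tight constraints. This device is classical. It is how one finds a vertex of a polyhedron [12, Ch. 2], and it underlies active-set methods [13, Ch. 16], including Hajnal's recent method for separating hyperplanes [14]. Our contribution is to observe that, with one orthogonal projection, it proves the whole result.

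Section 2 contains the complete proof and the algorithm. Section 3, on which nothing in Sect. 2 depends, treats other readings of (A) and (B). Section 4 concludes.

## 2 Structure and complexity of the optimal clustering

Let $f^*(x)=(w^*)^Tx+b^*$ be a global solution of (1), and fix its labels $y$. An affine function $f$ is *feasible* if $y(v)f(v)\ge1$ for all $v\in\mathcal V$. Its set of *tight* points is $T(f)=\{v\in\mathcal V: f(v)=y(v)\}$. A *basis* of a point set is a maximal affinely independent subset. It has at most $d+1$ points and the same affine hull as the set.

**Definition 1** Let $S$ be a nonempty, affinely independent set of labeled points, and let $\pi_S$ be the orthogonal projection onto its affine hull. Exactly one affine function on this hull equals $y$ on $S$. Its composition with $\pi_S$ is denoted by $f_S$, and $f_S=0$ is the equation of the *hyperplane defined by $S$*.

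For $|S|=d+1$ the projection is the identity, and this is the hyperplane described in Sect. 1.1. By definition, for every affine $f$,

$$
f=y\ \text{ on } S\quad\Longrightarrow\quad f_S=f\circ\pi_S. \tag{2}
$$

**Theorem 1** *For any data set $\mathcal V$, the following hold.*

*(i) Some basis $\mathcal V^*$ of $\mathcal V$ has $f_{\mathcal V^*}$ feasible, and so defines a hyperplane that separates $\mathcal V$ exactly as $f^*$ does.*

*(ii) Every basis $S$ of $T(f^*)$ has $f_S=f^*$.*

*Proof* (i) Choose a feasible $f$ with as many tight points as possible. Suppose that the affine hull of $T(f)$ misses a data point. Then some affine $h$ vanishes on $T(f)$ but not on all of $\mathcal V$. Take $t$ of least absolute value such that $f+th$ has a tight point outside $T(f)$. No constraint is crossed between $0$ and $t$, so $f+th$ is feasible and has more tight points than $f$, a contradiction. Hence a basis $\mathcal V^*$ of $T(f)$ is a basis of $\mathcal V$, and (2) gives $f_{\mathcal V^*}=f$ on $\mathcal V$.

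(ii) The set $T(f^*)$ is nonempty, since otherwise $f^*$ could be scaled down. By (2), $f_S=f^*\circ\pi_S$ agrees with $f^*$ on $T(f^*)$. All other constraints are slack, so $(1-\varepsilon)f^*+\varepsilon f_S$ is feasible for small $\varepsilon>0$. The gradient of $f_S$ is an orthogonal projection of $w^*$. If it differed from $w^*$ it would be shorter, and so would the gradient of this combination, contradicting optimality. Thus $f_S$ and $f^*$ have the same gradient and agree on $S$, so they are equal. □

In general position a basis of $\mathcal V$ has $d$ or $d+1$ points, and it has $d+1$ unless all the data lie on one hyperplane. Part (i) therefore says that (A) always holds, which proves Theorem 1 of [3]. Part (ii) recovers the optimal hyperplane itself and leads to the following search.

---

**Algorithm 1** Exact maximal margin clustering

**Input:** $\mathcal V\subset\mathbb R^d$
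**Output:** A global solution of (1)

1. For every affinely independent $S\subseteq\mathcal V$ and every labeling of $S$ that uses both signs, compute $f_S$. Keep it if $|f_S(v)|\ge1$ for all $v\in\mathcal V$.
2. Return a kept function with shortest gradient, and label each point by the sign of this function.

---

**Theorem 2** *For fixed $d$ and any data set, Algorithm 1 solves (1) exactly in $O(n^{d+2})$ arithmetic operations and comparisons.*

*Proof* Every kept function, with its own signs as labels, satisfies the constraints of (1). By Theorem 1(ii), $f^*=f_S$ for some $S$, and both labels occur on $S$ because $f^*$ is not constant. So $f^*$ is kept, and the output is optimal.

There are $O(n^{d+1})$ labeled sets of at most $d+1$ points. For each, Gaussian elimination tests affine independence and finds $f_S(x)=w^Tx+b$ from

$$
w=\sum_{u\in S}\alpha_u u,\qquad \sum_{u\in S}\alpha_u=0,\qquad w^Tv+b=y(v)\quad(v\in S).
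$$

The first two equations say that $w$ is parallel to the affine hull of $S$. The size of this system is independent of $n$, and testing $f_S$ on $\mathcal V$ costs $O(n)$. □

### 2.1 Connections to class balance and feature selection

Theorem 1 uses only that $f^*$ is optimal for its own labels. Algorithm 1 therefore meets the best hyperplane of every separable labeling. Class balance constraints or prescribed labels can be imposed at the same cost, by discarding the candidates that violate them.

If $w$ may have at most $k$ nonzero entries, we run the algorithm on each projection of the data onto $k$ coordinates. This gives the bound $O\big(\binom dk n^{k+2}\big)$ of [3, Theorem 2], even when the projected data are not in general position.

## 3 Other readings of the two alternatives

Algorithm 1 of [3] uses the hyperplane passing *through* $d$ points, and (A) could be read in that way. One could also read (B) with the labels held fixed. The same two arguments cover these readings. Here we take general position in the form used by the proof in [3], which allows at most $d$ data points on a hyperplane.

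**Theorem 3** *Suppose that $n>d$ and that no hyperplane contains $d+1$ data points.*

*(i) Some hyperplane through $d$ data points separates the remaining points exactly as $f^*$ does.*

*(ii) Either $d+1$ data points define the optimal hyperplane itself, or $f^*$ solves (1) on some $d$ data points with their labels held fixed.*

*Proof* (i) Fix $p\in\mathcal V$, and lower the right-hand side of every constraint except that of $p$ from $1$ to $0$. The extremal argument of Theorem 1(i) does not depend on the right-hand sides. It gives an affine $g$ that satisfies the new constraints, at least $d+1$ of them with equality. So $g$ vanishes at $d$ data points but not at $p$. The hyperplane $g=0$ contains no further data point, and hence $y(v)g(v)>0$ at all the others.

(ii) If $|T(f^*)|>d$, apply Theorem 1(ii). Otherwise extend $T(f^*)$ to a set of $d$ data points. If some affine $g$ satisfied their constraints with a gradient shorter than $w^*$, then $(1-\varepsilon)f^*+\varepsilon g$ would be feasible and better than $f^*$ for small $\varepsilon>0$. □

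### 3.1 Two examples

The *width* $2/\|w\|$ of a feasible slab is at most the distance between any two points with opposite labels. Our first example refutes the lower bound on the number of tight points in relation (5) of [3].

*Example 1* Take the affinely independent points $(0,0,2)$, $(1,0,3)$, $(0,0,-2)$ and $(0,1,-3)$. Label them by the sign of $x_3$. The constraints at $(0,0,\pm2)$ force $w_3\ge\frac12$, so the best function is $x_3/2$, of width $4$. Every other partition splits a pair at distance $\sqrt2$. Thus the optimum has only two tight points, although $d=3$.

One reading remains. It takes the hyperplane in (A) through $d$ points, requires all $d$ to join the same cluster, and also optimizes the labels again in (B). Under this reading the statement is false.

*Example 2* Take

$$
p_\pm=(\pm3,0,2),\qquad r=(0,0,4),\qquad q_\pm=(0,\pm1,-2).
$$

No four of these points are coplanar. Label them by the sign of $x_3$. Adding the constraints at $p_\pm$ and $q_\pm$ gives $w_3\ge\frac12$, so the best function is again $x_3/2$, of width $4$. Every other partition splits one of the pairs $\{p_+,r\}$, $\{p_-,r\}$, $\{q_+,q_-\}$, and has width at most $\sqrt{13}$. Hence $x_3=0$ is the unique optimal plane.

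The only three points in one cluster are $p_+,p_-,r$. Their plane $x_2=0$ separates $q_+$ from $q_-$, so this version of (A) fails.

For (B), the set $\mathcal V^*$ must meet both clusters, and then the widest empty slab centered on $x_3=0$ still has width $4$. Up to symmetry, a set of three or four points falls under one of the following cases, each of which admits a wider slab.

| $\mathcal V^*$ | Linear form | Values | Width |
|---|---|---|---|
| omits $p_-$ | $2x_1+3x_3$ | $12$ at $p_+,r$; $-6$ at $q_\pm$ | $18/\sqrt{13}$ |
| omits $q_-$ | $4x_3-x_2$ | at least $8$ at $p_\pm,r$; $-9$ at $q_+$ | $\sqrt{17}$ |
| equals $\{p_\pm,q_\pm\}$ | $4x_1+3x_3$ | $18$ at $p_+$; $-6$ at $p_-,q_\pm$ | $24/5$ |

So (B) with free labels fails as well.

## 4 Conclusions

The structure theorem of [3] and its $O(n^{d+2})$ bound follow from two elementary facts. A separator with the most tight points is determined on the data by a basis of those points, and an optimal separator is unchanged by projection onto the affine hull of its tight points. Neither fact needs general position. The resulting algorithm needs no perturbation of the data and no quadratic programming, and solves only linear systems whose size depends on $d$.

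## References

1. Vapnik, V.: The Nature of Statistical Learning Theory. Springer, New York (1995)
2. Xu, L., Neufeld, J., Larson, B., Schuurmans, D.: Maximum margin clustering. In: Advances in Neural Information Processing Systems 17, pp. 1537–1544. MIT Press, Cambridge (2005)
3. Peng, J., Mukherjee, L., Singh, V., Schuurmans, D., Xu, L.: An efficient algorithm for maximal margin clustering. J. Glob. Optim. (2011). DOI 10.1007/s10898-011-9691-4
4. Adams, H., Farnell, E., Story, B.: Support vector machines and Radon's theorem. arXiv:2011.00617 (2020)
5. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
6. Carmichael, I., Marron, J.S.: Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767 (2017)
7. Karnin, Z., Liberty, E., Lovett, S., Schwartz, R., Weinstein, O.: On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358 (2011)
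8. Hu, L., Chen, Y.: Fair classification and social welfare. arXiv:1905.00147 (2019)
9. He, X., Little, M.A.: An efficient, provably optimal algorithm for the 0-1 loss linear classification problem. arXiv:2306.12344 (2023)
10. Houle, M.E., Maciel, A.: Finding the widest empty corridor through a set of points. In: Snapshots of Computational and Discrete Geometry. Technical report, McGill University (1988)
11. Díaz-Báñez, J.M., López, M.A., Sellarès, J.A.: Locating an obnoxious plane. Eur. J. Oper. Res. **173**, 556–564 (2006)
12. Bertsimas, D., Tsitsiklis, J.N.: Introduction to Linear Optimization. Athena Scientific, Belmont (1997)
13. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
14. Hajnal, Á.: An iterative geometric approach to optimizing separating hyperplanes. arXiv:2607.17282 (2026)
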